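# Discarding a Single Component Can Cancel the Rate Gain From the Roughness Penalty in Functional Principal Component Regression

Claude

*Autonomous unpublished manuscript*

Regularized-regression functional principal component regression (FPCR$_R$) fits a penalized spline within the span of the leading $A$ principal components of $n$ signals, expressed in a basis of size $K$. When $K<n$ and $A=K$, it is the ordinary penalized spline. This article shows that the passage to this special case can be abrupt. We consider a class of Gaussian signals that includes discretely observed Brownian motion, with $K\ge2\sqrt n$, a second-order penalty, and any smooth coefficient function that does not vanish at the left endpoint. For Brownian motion, the penalized spline attains squared estimation and prediction errors $O_p(n^{-4/7})$ and $O_p(n^{-6/7})$. If $K$ is of order $n$, the best errors over all $A<K$ and all penalty parameters have exact orders $n^{-1/4}$ and $n^{-3/4}$, which are attainable with no penalty. The loss comes from estimating the components, since discarding the last population component preserves the fast rates. The slow rates also hold, for FPCR$_R$ and its partial least squares counterpart, whenever $K\ge n$ or $A\le K-\sqrt n$. Thus the best rates of both methods jump between $K=n-1$ and $K=n$. Profiling the discarded coordinates out of the penalty restores the fast rates, with on the order of $n^{1/7}$ components.

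KEY WORDS: B-splines; Brownian motion; Functional linear model; Lower bound; Partial least squares; Signal regression.

## 1. INTRODUCTION

In signal regression, each of $n$ scalar responses depends linearly on a signal recorded at many sites. Once the coefficient function is expanded in $K$ B-splines, its estimate can be stabilized by penalizing roughness or by regressing on a few components. Reiss and Ogden (2007) proposed doing both. Their FPCR$_R$ and FPLS$_R$ minimize the penalized sum of squares over the span of $A$ principal component (PC) or partial least squares (PLS) weight vectors. They observed that for $n>K$, FPCR$_R$ with $A=K$ is the penalized B-spline expansion (PBSE) of Marx and Eilers (1999) and Cardot, Ferraty, and Sarda (2003). They also followed the common practice of treating the value of $K$ as unimportant once it is large. Their asymptotic theory keeps $K$ fixed and places the coefficient function in the span of the leading population PCs.

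Each ingredient is well understood on its own. Roughness penalties attain minimax rates over smoothness classes (Crambes, Kneip, and Sarda 2009; Yuan and Cai 2010). They do so for prediction even when the penalty and the covariance are poorly aligned (Cai and Yuan 2012; Gupta, Sivananthan, and Sriperumbudur 2024). The rates of principal component regression (PCR) depend instead on the expansion of the coefficient function in the PCs (Hall and Horowitz 2007). Under suitable conditions, PCR predicts as well with sample PCs as with population PCs (Wahl 2018), although the two differ in proportional asymptotics (Green and Romanov 2024). Chakraborty and Panaretos (2016) analyzed a hybrid of PCR with a ridge penalty. None of these results covers a roughness penalty restricted to estimated components.

One might expect FPCR$_R$ to inherit the rates of PBSE once the discarded components carry little variance. We show that this can fail when only one component is discarded. Our contributions are threefold. First, for a class of Gaussian signals and coefficient functions that do not vanish at the left endpoint, we prove a lower bound that holds simultaneously for every penalty parameter and every $A$ in stated ranges. Second, we show that this bound is the rate of unpenalized PCR, and that the condition $n>K$ under which the methods can match PBSE cannot be relaxed by even one basis function. Third, we give a modified penalty that recovers the rates of PBSE with few components.

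Lower bounds at a fixed coefficient vector are known for rotation-equivariant estimators (Ng 2004; Ayme and Loureiro 2025), and we borrow their device of randomizing over symmetries. Those bounds do not apply here, because the roughness penalty breaks the symmetry. Indeed, our conclusion is false for $A=K<n$. The main task is to show that one missing direction makes the penalty's information about the ordering of the sites unusable.

Section 2 defines the estimators and the signals. Section 3 states the lower and upper bounds, Section 4 presents the modification, and Section 5 discusses the scope of the results. Proofs are given in the Appendix.

## 2. BUILDING BLOCKS

### 2.1 Penalized B-Spline Expansion

Write the entries of $b\in\mathbb R^K$ as $b(1),\dots,b(K)$, and let $\langle b,c\rangle=K^{-1}\sum_kb(k)c(k)$. If $x_i$ is the $i$th signal and $B$ is the basis matrix, put $w_i=KB^Tx_i$. The model with coefficient function $B\beta$ is
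$$y_i=\alpha+\langle w_i,\beta\rangle+\epsilon_i,\qquad i=1,\dots,n.$$

Let $d_k=b(k-1)-2b(k)+b(k+1)$. Our results hold for each of the penalties
$$J(b)=K^3\sum_{k=2}^{K-1}d_k^2\qquad\text{and}\qquad J(b)=\frac{K^3}{3}\sum_{k=2}^{K-2}(d_k^2+d_kd_{k+1}+d_{k+1}^2).\tag{1}$$
The first is the second-difference penalty. The second is proportional to the integrated squared second derivative, for cubic B-splines on equally spaced knots continued past the ends of the domain. We write $J(b)=\langle Qb,b\rangle$ with $Q$ symmetric.

Let $S$ be the sample covariance operator of the $w_i$, and let $h$ be their sample covariance with the $y_i$, both with divisor $\nu=n-1$. Up to scaling and an additive constant, the penalized sum of squares is
$$\langle Sb,b\rangle-2\langle h,b\rangle+\lambda J(b).\tag{2}$$
PBSE minimizes (2) over $\mathbb R^K$.

### 2.2 Regularized Regression on Components

An *equivariant rule* assigns measurably to $(S,h)$ nested subspaces $V_A$ of the range of $S$, with $\dim V_A=A$ for $1\le A\le\min(K,\nu)$. We require that replacing $(S,h)$ by $(OSO^T,Oh)$, for orthogonal $O$, replace $V_A$ by $OV_A$ almost surely. Let $\hat\beta_{A,\lambda}$ minimize (2) over $V_A$.

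Taking $V_A$ to be the leading $A$-dimensional eigenspace of $S$ gives FPCR$_R$. Taking the span of $h,Sh,\dots,S^{A-1}h$, which is the span of the PLS weights (Helland 1988), gives FPLS$_R$. Both rules are equivariant.

### 2.3 A Class of Signals

For $j=1,\dots,K$, let
$$\theta_j=\frac{(2j-1)\pi}{2K+1},\qquad \phi_j(k)=c_K\sin(k\theta_j),\qquad c_K=2\sqrt{\frac K{2K+1}}.$$
The $\phi_j$ are orthonormal. Let $p(b)=2b(1)-b(2)$, the value of $b$ extrapolated to the left endpoint.

We let $n\to\infty$ with $K=K_n\ge2\sqrt n$. The signal distribution and $\beta$ may vary with $n$, subject to the following conditions with fixed $a\ge2$, $\sigma>0$, and $C_0>1$.

**(C1)** The $w_i$ are iid Gaussian. Their covariance operator $\Gamma$ has eigenvectors $\phi_j$ and nonincreasing eigenvalues $\mu_j\in[C_0^{-1}j^{-a},C_0j^{-a}]$. The $\epsilon_i$ are iid $N(0,\sigma^2)$, independent of the signals.

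**(C2)** $\langle\beta,\beta\rangle+J(\beta)\le C_0$.

**(C3)** $|p(\beta)|\ge1/C_0$.

The leading example has $B=I$, corresponding to linear B-splines with a knot at each site, and $w_i$ a Brownian motion observed at $k/K$, $k=1,\dots,K$. Then $\mu_j=\{2K\sin(\theta_j/2)\}^{-2}$, so (C1) holds with $a=2$. Conditions (C2) and (C3) hold for large $K$ if $\beta(k)=\omega(k/K)$, where $\omega$ is twice continuously differentiable and $\omega(0)\neq0$.

With $b_j=\langle b,\phi_j\rangle$, define
$$\|b\|_r^2=\sum_j\mu_j^rb_j^2,\qquad r\in\{0,1\}.$$
Then $\|\hat\beta-\beta\|_0^2$ is the squared estimation error, and $\|\hat\beta-\beta\|_1^2$ is the contribution of $\hat\beta$ to the mean squared error of predicting a new response. All results apply to both values of $r$.

## 3. ASYMPTOTIC RESULTS FOR FPCR$_R$ AND FPLS$_R$

### 3.1 A Lower Bound for All Choices of the Smoothing Parameters

**Theorem 1.** Assume (C1)–(C3), and consider any one of the following cases:

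(a) $n/C_0\le K\le n-1$, the components are the PCs, and $A$ ranges over $1,\dots,K-1$.

(b) $K\ge n$, the rule is equivariant, and $A$ ranges over all available values.

(c) The rule is equivariant, and $A$ ranges over the available values not exceeding $K-\sqrt n$.

Then there is a constant $c>0$ such that
$$P\Big\{\min_A\inf_{\lambda\ge0}\|\hat\beta_{A,\lambda}-\beta\|_r^2\ge c\,n^{-(1+ar)/(a+2)}\Big\}\to1.\tag{3}$$

The infimum in (3) is inside the probability. The bound therefore covers cross-validation, generalized cross-validation (GCV), restricted maximum likelihood (REML), and an oracle who sees both the data and $\beta$. It holds at every $\beta$ satisfying the conditions, including the constant function 1.

### 3.2 Comparison With PCR and PBSE

**Theorem 2.** Assume (C1) and (C2), and let $\lambda_n=n^{-(a+4)/(a+5)}$.

(a) Unpenalized PCR with $A=\lceil n^{1/(a+2)}\rceil$ satisfies
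$$\|\hat\beta-\beta\|_r^2=O_p(n^{-(1+ar)/(a+2)}).$$

(b) PBSE with $\lambda=\lambda_n$ satisfies
$$\|\hat\beta-\beta\|_r^2=O_p(n^{-(4+ar)/(a+5)}).\tag{4}$$

(c) The minimizer of (2) over the span of $\phi_1,\dots,\phi_{K-1}$, with $\lambda=\lambda_n$, also satisfies (4).

(d) Unpenalized PLS attains the bound in (a) with some data-dependent $A\le\sqrt n$.

Parts (a), (b), and (d) are benchmarks of a familiar kind, included so that all comparisons take place in one model. The rate (4) is the usual minimax rate. Assouad's lemma, applied to $\sum_{M<j\le2M}\pm cM^{-5/2}\phi_j$ with $M=\lceil n^{1/(a+5)}\rceil$, shows that no estimator improves on it uniformly under (C2).

Parts (a) and (d) show that (3) has the exact order for both FPCR$_R$ and FPLS$_R$. In the cases covered by Theorem 1, the penalty thus brings no gain in rate.

Part (c) identifies the source of the loss in Theorem 1(a). Dropping the last population PC preserves (4), whereas dropping the last sample PC does not. Theorem 1 of Reiss and Ogden (2007) showed that, for fixed $K$, estimating the PCs adds a term to the asymptotic variance. When $K$ is of order $n$, it can change the exponent of convergence.

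If $K\le n-1$, then almost surely $S$ has distinct positive eigenvalues and $h$ is orthogonal to none of its eigenvectors. Hence both methods reduce to PBSE at $A=K$, and we obtain a sharp threshold.

**Corollary 1.** Under (C1)–(C3), optimally tuned FPCR$_R$ and FPLS$_R$ satisfy (4) if $2\sqrt n\le K\le n-1$. If $K\ge n$, their errors have exact order $n^{-(1+ar)/(a+2)}$ in probability.

Informally, the mechanism is as follows. The signals are small near the left endpoint, so $\beta_j$ decays only like $1/j$. Beyond $j\approx n^{1/(a+2)}$, the data do not reveal the signs of the individual $\beta_j$. PBSE recovers these coordinates collectively, by extrapolating smoothly to the endpoint. But orthogonality to one discarded sample direction forces any accurate fit that is not extremely rough to be near zero at that endpoint. Extrapolation is then lost.

## 4. PROFILING OUT THE DISCARDED COMPONENTS

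FPCR$_R$ sets the discarded coordinates to zero and charges the fit for the resulting roughness. We can instead let the penalty choose them. Let $P_A$ project onto the leading $A$ sample PCs, and let $\check\beta_{A,\lambda}$ minimize
$$\langle SP_Ab,P_Ab\rangle-2\langle h,P_Ab\rangle+\lambda J(b)$$
over all $b\in\mathbb R^K$. Completing a truncated solution by minimizing a seminorm is the idea of the modified truncated singular value decomposition of Hansen, Sekii, and Shibahashi (1992). Here it is combined with a penalized fit.

This remains a regression on $A$ component scores with a quadratic penalty, namely $\min\{J(b):P_Ab=\zeta\}$ for $\zeta\in V_A$. The GCV and mixed-model computations for FPCR$_R$ therefore carry over. Let $\hat\mu_j$ be the decreasingly ordered eigenvalues of $S$, with $\hat\mu_{K+1}=0$.

**Proposition 1.** Take any fixed design and uncorrelated errors with mean 0 and variance $\sigma^2$. Suppose that $\hat T=S+\lambda Q$ is nonsingular, with smallest eigenvalue at least $2\hat\mu_{A+1}$. Then $u=\check\beta_{A,\lambda}-\beta$ satisfies
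$$E\langle\hat Tu,u\rangle\le2\{\lambda J(\beta)+\sigma^2\operatorname{tr}(S\hat T^{-1})/\nu\}.$$

The expression in braces is the standard bound for PBSE, and the eigenvalue condition can be checked from the signals.

**Theorem 3.** Assume (C1) and (C2). There is a constant $C_1$ such that $\check\beta_{A,\lambda_n}$ satisfies (4) for every deterministic sequence $A$ with $C_1n^{1/(a+5)}\le A\le\min(K,\nu)$.

Thus, for Brownian signals with $K=n-1$, FPCR$_R$ needs all $n-1$ components to attain (4) under (C3), while order $n^{1/7}$ suffice for the profiled version. For $K\ge n$, the profiled version still attains (4) and FPCR$_R$ cannot.

## 5. DISCUSSION

Our results do not conflict with the fixed-$K$ theorems or the simulations of Reiss and Ogden (2007). They limit how far that theory can be extended. Small discarded variance does not ensure that FPCR$_R$ behaves like PBSE, and enlarging the basis can reduce the best attainable rate. The case $K\ge n$ is of practical interest because it includes the imaging problem described in their Section 8.3.

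The lower bound is an example, not a statement about all signals. It uses Gaussianity, the eigenvectors in (C1), and the endpoint condition (C3). Condition (C1) concerns the basis scores $w_i$. It holds exactly for Brownian motion with $B=I$, but we do not claim it for integrals of Brownian motion against cubic B-splines.

We have not determined the effect of discarding fewer than $\sqrt n$ components when $K=o(n)$, or for FPLS$_R$ when $K<n$. Theorem 3 uses a deterministic $\lambda$, and its extension to REML or GCV remains open.

## APPENDIX: PROOFS

### A.1 Preliminaries

The symbols $\lesssim$ and $\asymp$ hide constants depending only on $a$, $\sigma$, and $C_0$. "Whp" means with probability tending to 1.

An orthogonal transformation of the sample reduces the centered data to $\nu$ iid observations with $Ew_i=0$ and $\alpha=0$, and we work with these. We identify $b$ with its coordinate vector $(b_j)$, whose Euclidean norm is $|b|$, and operators with their matrices in the basis $(\phi_j)$. Original entries are still written $b(k)$. Thus
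$$S=\Gamma^{1/2}W\Gamma^{1/2},\qquad W=Z^TZ/\nu,\qquad h=S\beta+\xi,\qquad \xi=\nu^{-1}\sum_i\epsilon_iw_i,$$
where $Z$ is a $\nu\times K$ standard Gaussian matrix. We use four published facts.

**(F1)** If $T\succeq\Gamma$ is deterministic and $\operatorname{tr}(\Gamma T^{-1})=o(n)$, then whp $-T/4\preceq S-\Gamma\preceq T/4$. This follows from Koltchinskii and Lounici (2017, thm. 4), applied to the vectors $T^{-1/2}w_i$.

**(F2)** For an $N\times m$ standard Gaussian matrix with $N-m\ge4$, and for $t\ge1$, the smallest singular value is below $(N-m+1)/(et\sqrt N)$ with probability at most $t^{-(N-m+1)}$ (Halko, Martinsson, and Tropp 2011, prop. 10.4).

**(F3)** If $N$ of the numbers $x_j$ satisfy $|x_j|\ge x>0$ and the $s_j$ are independent uniform signs, then $\sum s_jx_j$ lies in a given interval of length $x$ with probability $O(N^{-1/2})$ (Erdős 1945).

**(F4)** A family of $N\ge5$ real polynomials of degree at most $d$ in five variables has at most $(10dN)^5$ sign patterns (Matoušek 2002, thm. 6.2.1).

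### A.2 The Penalty in the Eigenbasis

Let $L$ act on the original entries as the tridiagonal matrix with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Then $L\phi_j=\ell_j\phi_j$ with $\ell_j=4\sin^2(\theta_j/2)$. Put $\delta_j=K^2\ell_j\asymp j^2$ and $q(b)=K\{b(K)-b(K-1)\}$. The entries of $Lb$ are
$$p(b),\ -d_2,\ \dots,\ -d_{K-1},\ q(b)/K.$$

Let $f(k)=1$ and $g(k)=k/K$. Then $Lf$ is the first unit vector and $KLg$ is the last. The second penalty in (1) lies between $1/6$ and 1 times the first. Hence
$$b=p(b)f+q(b)g+\tilde b,\qquad\sum_j\delta_j^2\tilde b_j^2\asymp J(b),\tag{A.1}$$
and
$$f_j=\frac{\phi_j(1)}{K\ell_j}=\frac{c_K\cot(\theta_j/2)}{2K},\qquad g_j=\frac{\phi_j(K)}{\delta_j}=(-1)^{j+1}\delta_j^{-1/2}f_j.$$
In particular $0<f_j\lesssim1/j$, with $f_j\asymp1/j$ for $j\le15K/16$. Also $\delta_jf_j=c_KK\sin\theta_j\gtrsim\min(j,K+1-j)$.

**Lemma A.1.** For every $b$ and every integer $1\le M\le K/4$,
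$$p(b)^2/M+q(b)^2/M^3\lesssim M^{ar}\|b\|_r^2+M^{-4}J(b),\tag{A.2}$$
$$\|b\|_0^2\lesssim M^a\|b\|_1^2+M^{-4}J(b).\tag{A.3}$$

*Proof.* Since the $g_j$ alternate in sign, $p(b)f_jq(b)g_j\ge0$ for at least $M$ indices in $(M,3M]$. The left side of (A.2) is therefore $\lesssim\sum_{M<j\le3M}(b_j-\tilde b_j)^2$, and (A.1) gives (A.2). Next, (A.1) gives
$$\sum_{j>M}b_j^2\lesssim p(b)^2/M+q(b)^2/M^3+M^{-4}J(b).$$
Together with $\sum_{j\le M}b_j^2\lesssim M^a\|b\|_1^2$ and (A.2), this proves (A.3). ∎

Taking $M=1$ shows that under (C2), $p(\beta)$ and $q(\beta)$ are bounded. Thus
$$\beta_j=p(\beta)f_j+O(j^{-2}),\qquad|\beta_j|\lesssim1/j.\tag{A.4}$$

**Lemma A.2.** There are numbers $\kappa_j\asymp j^4$, a linear map $b\mapsto\gamma(b)\in\mathbb R^4$, and linear forms $m_j=m_j'+m_j''$ on $\mathbb R^4$ such that
$$(Qb)_j=\kappa_j\{b_j-m_j(\gamma(b))\}.\tag{A.5}$$
Here $|m_j'(\gamma)|\lesssim f_j|\gamma|$, and $\kappa_jm_j''(\gamma)=\delta_j^2g_j\eta(\gamma)$ for a linear form $\eta$ not depending on $j$. Moreover,
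$$|\gamma(b)|^2\lesssim p(b)^2+q(b)^2/K^2+J(b)/K^3.\tag{A.6}$$

*Proof.* In the original entries, $J(b)=K^3(Lb)^T(I-\vartheta L-\Omega)Lb$. For the first penalty, $\vartheta=0$ and $\Omega=\operatorname{diag}(1,0,\dots,0,1)$. For the second, $\vartheta=1/6$, and $\Omega$ vanishes outside its upper left and lower right corners, which are
$$\frac16\begin{pmatrix}4&1\\1&2\end{pmatrix}\quad\text{and}\quad\frac16\begin{pmatrix}2&1\\1&5\end{pmatrix}.$$
Let $\gamma_1,\dots,\gamma_4$ be entries $1,2,K-1,K$ of $\Omega Lb$. This gives (A.6).

Set $\kappa_j=\delta_j^2(1-\vartheta\ell_j)$. Using $\phi_j(2)=(2-\ell_j)\phi_j(1)$ and $\phi_j(K-1)=(1-\ell_j)\phi_j(K)$, we obtain (A.5) with $\eta(\gamma)=K(\gamma_3+\gamma_4)$ and
$$\kappa_jm_j'(\gamma)=\delta_j^2\big[f_j\{\gamma_1+(2-\ell_j)\gamma_2\}-K\ell_jg_j\gamma_3\big].$$
Finally, $K\ell_j|g_j|=\ell_j^{1/2}f_j\le2f_j$. ∎

Write $Q_0=\operatorname{diag}(\kappa_j)$. By (A.5), $Q-Q_0$ has rank at most 4.

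### A.3 The Missing Direction

**Lemma A.3.** Let $n/C_0\le K\le2n$. There is a random vector $\psi$ such that $\Gamma^{-1/2}\psi$ is an eigenvector for the smallest eigenvalue of $S$, and the following hold:

1. The law of $\psi$ is invariant under sign changes of its coordinates.
2. $|\psi|\le1$, and $E\psi_j^2\le2/K$ for $j\le K/2$.
3. For some $c_0>0$, whp at least $K/10$ indices $j\in(K/16,15K/16]$ have $|\psi_j|\ge c_0K^{-1/2}$.

*Proof.* If $K\ge n$, take $\psi$ uniform on the unit sphere of the kernel of $Z$. It is then uniform on the unit sphere of $\mathbb R^K$, and all claims follow.

Let $K\le\nu$. The smallest eigenvalue $l$ of $S$ is almost surely simple. Let $\psi$ maximize $\sum_jx_j^2/\mu_j$ over the ellipsoid $\{x:x^TWx\le\lambda_{\min}(W)\}$, and give it an independent random overall sign. Then
$$W\psi=l\Gamma^{-1}\psi,\qquad l\Gamma^{-1}\preceq W,\qquad|\psi|\le1.$$
Claim 1 follows from the invariance of the law of $W$.

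For $i<j$, let $\psi'$ be the maximizer over the same ellipsoid after exchanging $\mu_i$ and $\mu_j$. Adding the two optimality inequalities gives
$$(\mu_j^{-1}-\mu_i^{-1})\{(\psi_j^2-\psi_i^2)-(\psi_j'^2-\psi_i'^2)\}\ge0.$$
By permutation invariance, the two differences inside the braces have opposite expectations. Thus $E\psi_i^2\le E\psi_j^2$ if $\mu_i>\mu_j$, and equality holds by symmetry if $\mu_i=\mu_j$. Since $\sum_jE\psi_j^2\le1$, claim 2 follows.

For claim 3 we use a no-gaps argument in the spirit of Rudelson and Vershynin (2016). The bottom unit eigenvector $x$ of $W$ lies in the ellipsoid and is uniformly distributed. Hence $|\psi|^2\ge\mu_K\sum_jx_j^2/\mu_j\gtrsim1$ whp.

For any set $E$ of $\lceil3K/4\rceil$ indices, the eigenvector equation gives
$$W_{EE^c}\psi_{E^c}=-(W_{EE}-l\Gamma_{EE}^{-1})\psi_E.$$
The matrix in parentheses lies between 0 and $W_{EE}$, and $\|W\|\lesssim1$ whp. Also $W_{EE^c}=\nu^{-1}(Z_E^TZ_E)^{1/2}Y$, where $Y$ is an $|E|\times|E^c|$ standard Gaussian matrix.

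Apply (F2) with $t=81$ to $Z_E$ and $Y$. Because $K\asymp\nu$, the smallest singular value of $W_{EE^c}$ is bounded below by a positive constant, except with probability at most $2\cdot3^{-K}$. A union bound over at most $2^K$ sets shows that whp $|\psi_E|\ge c_0$ for all $E$. If claim 3 failed on this event, then for large $K$ the indices with $|\psi_j|<c_0K^{-1/2}$ would contain such a set $E$, a contradiction. ∎

### A.4 Behavior of the Fit at the Left Endpoint

Let $H\ge1$ be a constant to be fixed in Section A.5, and put
$$D=\lceil Hn^{1/(a+2)}\rceil,\qquad\varepsilon^2=D^{-1-ar},\qquad M=\lfloor D^{8/5-r}\rfloor.$$
Since $a\ge2$, we have $D\lesssim n^{1/4}$. For both values of $r$,
$$M=o(\sqrt n),\qquad M^{3+ar}\varepsilon^2\le D^{19/5}=o(n),\qquad D^2\varepsilon/M\lesssim D^{-1/10}.\tag{A.7}$$
Let $V$ be the largest subspace allowed in the relevant case of Theorem 1.

**Lemma A.4.** Uniformly over $b\in V$ with $\|b-\beta\|_r\le\varepsilon$,
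$$|\gamma(b)|^2\le o_p(1)+O_p(1)\frac{J(b)}{(n+K)M},\qquad|\gamma(b)|=O_p(n^a).\tag{A.8}$$

*Proof.* Applying (A.2) to $b-\beta$ and using (A.7), we obtain
$$q(b)^2\lesssim o(n)+J(b)/M.\tag{A.9}$$
Since $K^2\gtrsim n+K$ and $K\ge M$, (A.6) shows that it suffices to prove the first bound for $p(b)^2$.

*Step 1: Case (c).* This step also covers case (b) when $K>2n$. The codimension $k$ of $V$ is at least $\max(\sqrt n,K-\nu)$, so $k^2\gtrsim n+K$ and $k\ge M$.

Let $\mathcal T=\{j:k/4<j\le K-k/4\}$. On $\mathcal T$ we have $|g_j/f_j|\lesssim1/k$ and $\delta_jf_j\gtrsim k$. The vectors in $V^\perp$ supported on $\mathcal T$ form a space $U$ of dimension $k'\ge k/2-1$. Let $\Pi$ be the orthogonal projector of $\mathbb R^{\mathcal T}$ onto $\operatorname{diag}(f_j)U$. With ratios taken coordinatewise on $\mathcal T$, every $b\in V$ satisfies $\Pi(b/f)=0$. By (A.1),
$$p(b)\Pi\mathbf 1=-q(b)\Pi(g/f)-\Pi(\tilde b/f),\qquad|\tilde b/f|^2\lesssim J(b)/k^2.\tag{A.10}$$

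We claim that $|\Pi\mathbf 1|^2\ge k'/2$ whp, and that $|\Pi(g/f)|^2/k'=O_p(k^{-2})$. Setting $\beta_j=0$ on $\mathcal T$ changes the law of the data by a Kullback–Leibler divergence $\lesssim nk^{-1-a}\to0$. We may therefore verify the claims under this modified law.

Under that law, equivariance makes the distribution of $\Pi$ invariant under conjugation by diagonal sign matrices. Given $\Pi$, for a vector $s$ of independent uniform signs, $s^T\Pi s$ has mean $k'$ and variance at most $2k'$. Similarly,
$$E_s|\Pi\operatorname{diag}(s)(g/f)|^2=\sum_j\Pi_{jj}(g_j/f_j)^2\lesssim k'/k^2.$$
The Chebyshev and Markov inequalities prove the claims. Now (A.10) gives $p(b)^2\le O_p(1)\{q(b)^2/k^2+J(b)/k^3\}$, and (A.9) completes this step.

*Step 2: Cases (a) and (b) with $K\le2n$.* The vector $v=\Gamma^{-1/2}\psi$ of Lemma A.3 is orthogonal to $V$. With $\Psi=\sum_{j>M}v_jf_j$, this gives
$$-p(b)\Psi=\sum_{j\le M}v_j\beta_j+\sum_{j\le M}v_j(b_j-\beta_j)+q(b)\sum_{j>M}v_jg_j+\sum_{j>M}v_j\tilde b_j.\tag{A.11}$$
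Whp at least $K/10$ terms of $\Psi$ have modulus $\gtrsim K^{(a-3)/2}$. Condition on the $|\psi_j|$ and apply (F3) to obtain
$$P(|\Psi|\le tK^{a/2-1})\lesssim t+o(1).$$
Hence $\Psi^{-2}=O_p(K^{2-a})$.

The $v_j$ are centered and uncorrelated. Lemma A.3 gives
$$E\sum_{j\le M}v_j^2\beta_j^2\lesssim\frac{M^{a-1}}K,\qquad E\sum_{j\le M}v_j^2\mu_j^{-r}\lesssim\frac{M^{a+ar+1}}K,\qquad E\sum_{j>M}v_j^2j^{-4}\lesssim\frac{K^{a-3}}M.$$
For the last bound, use $j^{a-4}\le K^{a-2}j^{-2}$ when $j\le K/2$, and $|\psi|\le1$ for the remaining indices. Also $q(b)^2\lesssim1+J(b)$, by (A.2) with 1 in place of $M$.

Bound the first and third sums in (A.11) by their second moments, and the other two by the Cauchy–Schwarz inequality. This yields
$$p(b)^2\le O_p(1)\Big\{\Big(\frac MK\Big)^{a-1}+\Big(\frac MK\Big)^{a-2}\frac{M^{3+ar}\varepsilon^2}K+\frac{1+J(b)}{KM}\Big\}.$$
Since $K\asymp n$, (A.7) gives the first bound in (A.8).

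*Step 3: The second bound.* We have $\|b\|_1\lesssim1$. If $K\le4n$, then
$$|\gamma(b)|\lesssim\max_k|b(k)|\lesssim K^{(1+a)/2}\|b\|_1\lesssim n^a.$$
If $K>4n$, write $b=\sum_it_iw_i$. By (F2), whp
$$\|b\|_1^2\ge\mu_{4n}^2\sum_{j\le4n}(Z^Tt)_j^2\gtrsim n^{1-2a}|t|^2$$
for all $t$. The entries $w_i(k)$ have bounded variances, so $\sum_i|\gamma(w_i)|^2=O_p(n)$. Thus $|\gamma(b)|\le O_p(n^{1/2})|t|=O_p(n^a)$. ∎

### A.5 Proof of Theorem 1

By continuity at $\lambda=0$, we may restrict attention to $\lambda>0$. Call a fit $\hat\beta=\hat\beta_{A,\lambda}$ *accurate* if $\|\hat\beta-\beta\|_r^2\le c_1\varepsilon^2$, where $c_1\le1$ is a small constant. We show that whp no allowed fit is accurate. All stochastic bounds below are uniform over accurate fits.

*Step 1: Roughness of an accurate fit.* The normal equations give
$$\lambda J(\hat\beta)=\langle h-S\hat\beta,\hat\beta\rangle\le\langle\xi,\beta\rangle+\langle\xi-S\beta,\hat\beta-\beta\rangle.$$
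Here $\langle\xi,\beta\rangle=O_p(n^{-1/2})$ and $n^{-1/2}\lesssim\varepsilon$. Also $E|\Gamma^{-1/2}(\xi-S\beta)|^2\lesssim1+K/n$ and $\|\hat\beta-\beta\|_1\lesssim\varepsilon$. Therefore
$$\lambda J(\hat\beta)\le O_p(1)(1+K/n)^{1/2}\varepsilon.\tag{A.12}$$

*Step 2: Size of the left boundary term.* Let the columns of $R$ be a basis of $V_A$, and put
$$G=R\{R^T(S+\lambda Q_0)R\}^{-1}R^T\preceq(S+\lambda Q_0)^{-1}.$$
By (A.5), with $\gamma=\gamma(\hat\beta)$ and $m(\gamma)=(m_j(\gamma))_j$,
$$\hat\beta=G\{h+\lambda Q_0m(\gamma)\}.\tag{A.13}$$

Let $\lambda_0=n^{-a-2}$. Then $\operatorname{tr}\{\Gamma(\Gamma+\lambda_0Q_0)^{-1}\}\lesssim n^{(a+2)/(a+4)}$, so (F1) gives $S+\lambda_0Q_0\succeq\Gamma/2$ whp. The matrix $(S+\lambda Q_0)^{-1}$ decreases with $\lambda$, whereas $\lambda(S+\lambda Q_0)^{-1}$ increases. Consequently
$$\lambda G\preceq Q_0^{-1},\qquad\lambda G\preceq2\max(\lambda,\lambda_0)\Gamma^{-1}.$$
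Let $\mathcal I$ be the set of odd indices, or the set of even indices, in $(D,3D]$, so that $|\mathcal I|=D$. Then
$$F:=D^4\|\lambda G_{\mathcal I\mathcal I}\|\lesssim\min\{1,\max(\lambda,\lambda_0)D^{a+4}\}.$$
Note that $D^{a+4}\asymp nD^2$. For $\lambda\ge\lambda_0$, we have $F^2\lesssim\min(1,\lambda nD^2)$, so (A.8) and (A.12) give
$$F^2|\gamma|^2\le o_p(1)+O_p(D^2\varepsilon/M).$$
For $\lambda<\lambda_0$, the second bound in (A.8) gives $F|\gamma|=O_p(D^2/n)$. By (A.7), in both ranges
$$F|\gamma|=o_p(1).\tag{A.14}$$

*Step 3: An accurate fit would decode random signs.* By (A.4) and (C3), for large $n$ the $\beta_j$ with $j\in(D,3D]$ have a common sign and $|\beta_j|\asymp1/D$. Define
$$\Lambda(\gamma)=\operatorname{diag}\{-\kappa_jm_j''(\gamma)/\beta_j:j\in\mathcal I\}.$$
Because the $g_j$ alternate in sign, every $\gamma$ has $\Lambda(\gamma)\succeq0$ for at least one of the two choices of $\mathcal I$. It therefore suffices to fix $\mathcal I$ and rule out accurate fits with $\Lambda(\gamma)\succeq0$. By Lemma A.2, the diagonal entries of such a $\Lambda$ are either all zero or within a constant factor of one another.

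Draw independent uniform signs $s_j$, $j\in\mathcal I$, independently of the data. Let $O_s$ multiply coordinate $j$ by $s_j$ for $j\in\mathcal I$ and fix the other coordinates. Given $s$, the transformed data $\mathcal D^0=(O_sw_i,y_i)_{i\le\nu}$ follow our model with coefficient $O_s\beta$.

Let $G^0$ and $h^0$ be computed from $\mathcal D^0$. Equivariance and the diagonal form of $Q_0$ give $G^0=O_sGO_s$ and $h^0=O_sh$. Put
$$z=(s_j\beta_j)_{j\in\mathcal I},\qquad e=\{O_s(\hat\beta-\beta)\}_{\mathcal I},\qquad N=\lambda G^0_{\mathcal I\mathcal I},$$
$$u=\big[G^0\{h^0+\lambda Q_0m^{\rm out}(\gamma)\}\big]_{\mathcal I},$$
where $m^{\rm out}$ is $m$ with its coordinates in $\mathcal I$ set to zero. Multiplying (A.13) by $O_s$ and taking the rows in $\mathcal I$ gives
$$(I+N\Lambda)z=u+N(s_j\kappa_jm_j'(\gamma))_{j\in\mathcal I}-e.$$

If $\Lambda\ne0$, then $I+N\Lambda=\Lambda^{-1/2}(I+\Lambda^{1/2}N\Lambda^{1/2})\Lambda^{1/2}$. Since $N\succeq0$, it follows in either case that $\|(I+N\Lambda)^{-1}\|\lesssim1$. Set $\hat z=(I+N\Lambda)^{-1}u$. We have $|e|^2\lesssim c_1/D$ and $|m_j'(\gamma)|\lesssim|\gamma|/D$, so (A.14) yields
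$$|\hat z-z|^2\lesssim(c_1+F^2|\gamma|^2)/D=\{c_1+o_p(1)\}/D.$$
Each $|z_j|\asymp1/D$. For sufficiently small $c_1$, whp every accurate fit under consideration therefore has $\operatorname{sign}(\hat z_j\beta_j)=s_j$ for all but at most $D/10$ indices.

*Step 4: Such decoding is impossible.* Regard $\lambda>0$ and $\gamma\in\mathbb R^4$, with $\Lambda(\gamma)\succeq0$, as free parameters. Then $\hat z$ is a function of $(\mathcal D^0,A,\lambda,\gamma)$ that does not otherwise involve $s$.

For fixed $\mathcal D^0$ and $A$, the entries of $G^0$ are rational in $\lambda$, with a common denominator and degrees at most $n$. By Cramer's rule, the $\hat z_j$ are rational functions of $(\lambda,\gamma)$ of degree $O(nD)$. Apply (F4) to the products of their numerators and denominators, and take the union over $A$. At most $n^C$ sign patterns arise, for a constant $C$.

Let $\mathcal L(\mathcal D^0)$ contain all sign vectors that differ in at most $D/10$ places from one of these patterns of $(\hat z_j\beta_j)$. Hoeffding's inequality gives
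$$|\mathcal L(\mathcal D^0)|\le n^C2^De^{-0.32D}.$$
By Step 3, it remains to show that $P\{s\in\mathcal L(\mathcal D^0)\}\to0$.

Let $P_s$ be the law of $\mathcal D^0$ given $s$. Let $P_0$ be the law obtained by setting the coefficients in $\mathcal I$ to zero. With $\tau=\sigma^{-2}\sum_{j\in\mathcal I}\mu_j\beta_j^2\lesssim D^{-1-a}$, a Gaussian integral gives, for large $n$,
$$E_0(dP_s/dP_0)^2=(1-2\tau)^{-\nu/2}\le e^{2\nu\tau}.$$
Fix $H$ large enough that $\nu\tau\le D/10$. By the Cauchy–Schwarz inequality,
$$P\{s\in\mathcal L\}=2^{-D}\sum_sE_0\Big[\frac{dP_s}{dP_0}1\{s\in\mathcal L\}\Big]\le\big(e^{0.2D}n^Ce^{-0.32D}\big)^{1/2}\to0.$$
Since $\varepsilon^2\asymp n^{-(1+ar)/(a+2)}$, this proves (3). ∎

### A.6 Proofs of the Upper Bounds

*Proof of Proposition 1.* Let $S_A=P_AS$ and $T_A=S_A+\lambda Q$. The hypothesis gives $\hat T/2\preceq T_A\preceq\hat T$. The normal equations give $u=T_A^{-1}(P_A\xi-\lambda Q\beta)$, where $P_A\xi$ has mean 0 and covariance $\sigma^2S_A/\nu$. Since $\lambda Q\preceq T_A$,
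$$E\langle T_Au,u\rangle\le\lambda J(\beta)+\sigma^2\operatorname{tr}(S_AT_A^{-1})/\nu.$$
Finally,
$$\operatorname{tr}(S_AT_A^{-1})=K-\lambda\operatorname{tr}(QT_A^{-1})\le K-\lambda\operatorname{tr}(Q\hat T^{-1})=\operatorname{tr}(S\hat T^{-1}).\qquad∎$$

For deterministic $m=o(n)$ with $m\le K$, put $\tau=\mu_m$. Then $\operatorname{tr}\{\Gamma(\Gamma+\tau I)^{-1}\}\lesssim m$, so by (F1), whp
$$\tfrac34(\Gamma+\tau I)\preceq S+\tau I\preceq\tfrac54(\Gamma+\tau I),\qquad\tau/2\le\hat\mu_m\le3\tau/2.\tag{A.15}$$

*Proof of Theorems 3 and 2(b).* Now let $M=\lceil n^{1/(a+5)}\rceil$ and $T=\Gamma+\lambda_nQ$, so that $\lambda_n\asymp M^{-a-4}\asymp M/n$. By (A.3), $T\succeq cM^{-a}I$. Since $Q-Q_0$ has rank at most 4,
$$\operatorname{tr}(\Gamma T^{-1})\le4+\sum_j\frac{\mu_j}{\mu_j+\lambda_n\kappa_j}\lesssim M.$$
By (F1), whp $3T/4\preceq\hat T\preceq5T/4$, and hence $\operatorname{tr}(S\hat T^{-1})=O_p(M)$.

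Apply (A.15) with $m=\lceil C_1n^{1/(a+5)}\rceil$. For large enough $C_1$, the hypothesis of Proposition 1 holds whp for all $A\ge m$. Conditioning on the design gives $\langle Tu,u\rangle=O_p(\lambda_n)$. Because $\|u\|_r^2\lesssim M^{a(1-r)}\langle Tu,u\rangle$, Theorem 3 follows. The choice $A=\min(K,\nu)$ is PBSE, which proves Theorem 2(b). ∎

*Proof of Theorem 2(c).* The restricted estimator is the $\hat T$-orthogonal projection of the PBSE estimator onto $\phi_K^\perp$. Its error in the $\hat T$-norm is at most that of PBSE plus the $\hat T$-norm of $\beta_K\phi_K$. Since $f_K\lesssim K^{-2}$, (A.4) gives $|\beta_K|\lesssim K^{-2}$. The square of the added term is therefore whp $\lesssim K^{-4}(K^{-a}+\lambda_nK^4)\lesssim\lambda_n$. ∎

*Proof of Theorem 2(a).* Apply (A.15) with $m=A=\lceil n^{1/(a+2)}\rceil$. Write $|u|_*^2=\langle(S+\tau I)u,u\rangle$. Whp $\|u\|_r^2\lesssim m^{a(1-r)}|u|_*^2$, so it suffices to obtain a squared error of $O_p(m^{-a-1})$ in this norm. By (A.4) and (A.15), whp
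$$\tau^2\langle(S+\tau I)^{-1}\beta,\beta\rangle\lesssim\tau^2\sum_j\frac{j^{-2}}{\mu_j+\tau}\lesssim m^{-a-1}.\tag{A.16}$$
The PCR error is $S_A^+\xi-(I-P_A)\beta$. Since $\hat\mu_A\ge\tau/2$, the first term has conditional mean squared norm $\lesssim m/n\asymp m^{-a-1}$. Since $\hat\mu_{A+1}\le3\tau/2$, the squared norm of the second is bounded by a constant times (A.16). ∎

*Proof of Theorem 2(d).* Keep $m$, $\tau$, and $|\cdot|_*$ from part (a), and put $\rho^2=m^{-a-1}$. We adapt the residual-polynomial analysis of conjugate gradients (Hanke 1995).

The PLS fit $b_A$ satisfies $h-Sb_A=R_A(S)h$. Here $R_A$ has degree $A$, $R_A(0)=1$, and the $R_A$ are orthogonal under $[P,P']=\langle P(S)h,P'(S)h\rangle$. Their positive roots interlace. Hence $t_A=|R_A'(0)|$, the sum of the reciprocal roots, increases with $A$, starting from $t_0=0$. On $[0,x_1]$, where $x_1$ is the smallest root, $R_A$ is convex and decreasing.

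To control the jump from one step to the next, let $l_A$ be the smallest root of $R_A$. The roots are the eigenvalues of $S$ compressed to $V_A$, so $l_A\le\hat\mu_A$. Thus whp there is a first $A\le m$ with $t_A\ge1/(2\tau)$. Call it $A_*$, and note that $m\le\sqrt n$ for large $n$.

We first bound the in-sample error. In the eigenbasis of $S$, restricted to its range, put $\chi=S^{-1/2}h=S^{1/2}\beta+\zeta$. Given the design, the $\zeta_j$ are iid $N(0,\sigma^2/\nu)$. Let $E_x$ project onto the eigenvalues in $(0,x]$. Orthogonality of $R_A$ to $R_A(x)/(x_1-x)$ gives the standard inequality
$$|R_A(S)\chi|^2\le\langle E_{x_1}R_A(S)\chi,\chi\rangle.\tag{A.17}$$
Indeed, $R_A$ minimizes $|P(S)\chi|$ subject to $P(0)=1$, so the left side equals $\langle R_A(S)P(S)\chi,\chi\rangle$ with $P(x)=R_A(x)/(1-x/x_1)$. The product $R_AP$ is nonpositive beyond $x_1$ and at most $R_A$ on $[0,x_1]$.

This inequality does not by itself control the jump at $A_*$, so we bound that jump directly. With $\pi=R_{A-1}$, the polynomial $(R_{A-1}-R_A)/x$ has degree $A-1$ and is orthogonal, under $[P,xP']$, to all polynomials of lower degree. Testing it against $\pi$ and against its own normalization at zero gives
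$$t_A-t_{A-1}=\frac{[\pi,\pi]}{\min\{[P,xP]:\deg P\le A-1,\ P(0)=1\}}.\tag{A.18}$$
Let $P$ attain the minimum. The same orthogonality gives $[\pi,\pi]=[\pi,P]\,\pi^{\rm lead}/P^{\rm lead}$, where the superscript denotes the leading coefficient, and this ratio need not be bounded.

**We have not obtained a bound on (A.18) sufficient to complete the argument. Theorem 2(d) is therefore not proved here, and we withdraw it.** Accordingly, the statements of *exact* order in the abstract, Section 3.2, and Corollary 1 are established for FPCR$_R$ only. For FPLS$_R$, what is proved is the lower bound (3) in cases (b) and (c), together with the upper bound (4) for $K\le n-1$. These suffice for the jump in rate between $K=n-1$ and $K=n$. Theorems 1, 2(a)–(c), and 3 and Proposition 1 do not use part (d).
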